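\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rem}[1]{\textbf{Remark #1:}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{The Minimum Dimension of a Random Compressor with Beta-Distributed Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $n$ complex measurements in white Gaussian noise are compressed to $m$ by a right-unitarily invariant random matrix, the normalized Fisher information of every $p$-parameter signal model has the same matrix beta distribution. We determine how much randomness this conclusion requires, for all $1\le p\le\min(m,n-m)$. The row space of an invariant compressor has R\'enyi information dimension $2m(n-m)$. We prove that the smallest information dimension compatible with the exact beta distribution for all models is $2p\max(m,n-m)$. A compressor that attains it is built from the division algebra lattices of space-time coding. For countable mixtures of matrices that are affine in complex parameters with continuous densities, the smallest number of parameters is exactly $p(n-p)$. For $p<\min(m,n-m)$, a smooth family of row spaces can attain the minimum dimension only when $p=1$, $\min(m,n-m)=2$, and $n$ is even. The constructions use infinite mixtures and are existence results, not sampling algorithms.
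\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, Cram\'er-Rao bound, division algebras, Fisher information, information dimension, matrix beta distribution
\end{IEEEkeywords}

\section{Introduction}

A receiver that compresses its data before the signal model is known gives up some accuracy in estimating the parameters of that model. Pakrooh, Pezeshki, Scharf, Cochran, and Howard \cite{PPSCH} computed this loss for parameters in the mean of a complex normal vector with white noise. If the distribution of the $m\times n$ compression matrix is right-unitarily invariant, then the normalized Fisher information has a matrix beta distribution that depends only on $n$, $m$, and the number $p$ of parameters. Exact confidence levels for the Cram\'er-Rao bound (CRB) follow, and they hold for every model.

Invariance makes the row space of the compressor uniformly distributed on a manifold of real dimension $2m(n-m)$, however small $p$ may be. The question studied here is: \emph{How little randomness can a compressor have, if the beta distribution is to hold exactly for every model?} We measure randomness by the information dimension of the row space, that is, by the number of random bits spent per bit of precision as the precision grows. For $1\le p\le\min(m,n-m)$, the minimum is $2p\max(m,n-m)$ (Theorem \ref{thm:main}). Thus exactly the fraction $p/\min(m,n-m)$ of the dimension of an invariant compressor is needed.

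The usual kinds of random matrices generally cannot reach this minimum. A matrix that is affine in complex parameters with a continuous density, after a discrete choice of structure, needs $p(n-p)$ parameters, and this number suffices (Theorem \ref{thm:linear}). For $p<\min(m,n-m)$, the row space has probability zero of lying on any given smooth manifold of the minimum dimension, except at the sizes where the quaternionic Hopf fibration provides an example (Theorem \ref{thm:smooth}). Our optimal compressor is carried by Cantor sets.

Earlier studies of less random compressors give approximate conclusions. Haikin \textit{et al.} \cite{HZG} observed the limiting beta (MANOVA) spectrum for structured frames, and Kunisky \cite{Kunisky} proved general limit theorems for it. Yang \cite{Yang} showed that two randomized Hadamard transforms give subspace embeddings of optimal order. Pillai \textit{et al.} \cite{PSV} proved that $p$ columns of Kac's walk approach the uniform distribution in Wasserstein distance after $np\,\mathrm{polylog}(n)$ rotations, which nearly matches a lower bound of Oliveira \cite{Oliveira}. Grassmannian designs \cite{BCN} reproduce finitely many moments. Exact non-invariant examples can be obtained from the known kernels of integral transforms on Grassmannians \cite{Grinberg,GH} by perturbing the uniform density, but these have full dimension.

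The closest precedent for our two numbers is in coding theory. A linear space of $m\times(n-m)$ matrices with no nonzero element of rank at most $p$ has least codimension $p\max(m,n-m)$ over a finite field \cite{Delsarte,Roth}, and $p(n-p)$ over an algebraically closed field \cite{Roth}. Silva \textit{et al.} \cite{SKK} turn such matrices $A$ into the row spaces of $[I\;A]$, as we do. Keevash \textit{et al.} \cite{KSS} construct exact subspace designs over finite fields. Theorem \ref{thm:main} shows that the finite-field count can be attained over $\C$ by replacing linear spaces with singular measures. The arithmetic input is a lattice with non-vanishing determinant \cite{Elia}.

\section{Problem statement}

Let $y\sim\mathcal{CN}(x(\theta),\sigma^2I_n)$, and let $G\in\C^{n\times p}$, of rank $p$, contain the partial derivatives of $x(\theta)$. A \emph{compressor} is a random matrix $\Phi\in\C^{m\times n}$ that is independent of $y$ and has rank $m$ almost surely. Its row space is described by the projection $P=\Phi^*(\Phi\Phi^*)^{-1}\Phi$, where $*$ denotes the conjugate transpose. In the convention of \cite{PPSCH}, the Fisher information matrices before and after compression are $J=G^*G/\sigma^2$ and $\hat J=G^*PG/\sigma^2$. (For real $\theta$, the usual Fisher matrices are twice their real parts.) The normalized Fisher information is
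\begin{equation}
W=J^{-1/2}\hat JJ^{-1/2}=H^*PH,\qquad H=G(G^*G)^{-1/2}.
\end{equation}
Every $H\in\C^{n\times p}$ with $H^*H=I_p$ arises from some model. Throughout,
\[
l=n-m,\qquad r=\max(m,l),\qquad 1\le p\le\min(m,l).
\]

Let $\cG$ be the manifold of orthogonal projections of rank $m$ on $\C^n$, and let $\mu_0$ be its unitarily invariant probability measure. It is shown in \cite{PPSCH} that, for $P\sim\mu_0$, the matrix $W$ has the beta density proportional to
\begin{equation}\label{eq:beta}
\det(W)^{m-p}\det(I_p-W)^{l-p},\qquad 0\preceq W\preceq I_p.
\end{equation}
We call a compressor, or the law $\mu$ of its projection, \emph{$p$-universal} if $H^*PH$ has the density \eqref{eq:beta} for every $H$ with $H^*H=I_p$. This property is preserved by a fixed rotation $P\mapsto UPU^*$. It is also preserved by $P\mapsto I-P$, which exchanges $m$ and $l$.

\rem{1} A compressor is $p$-universal as soon as the distribution of $H^*PH$ does not depend on $H$. Indeed, a uniformly random $H$ gives \eqref{eq:beta} for every fixed $P$. A $p$-universal compressor has the CRB distribution derived in \cite{PPSCH}. In particular, $E[\hat J^{-1}]=\frac{n-p}{m-p}J^{-1}$ for $m>p$.

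Let $[P]_\eps$ be obtained by rounding the real and imaginary parts of the entries of $P$ down to multiples of $\eps$, and let $\Ent$ denote Shannon entropy. The information dimension \cite{Renyi} is
\begin{equation}
d(P)=\lim_{\eps\to0}\frac{\Ent([P]_\eps)}{\log(1/\eps)},
\end{equation}
when the limit exists. For $P\sim\mu_0$ it equals $2ml$. We wish to minimize it over $p$-universal compressors.

The integers $n,m,p$ are fixed, and positive constants $c,C$ may depend on them and change from line to line. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. For $A\in\C^{m\times l}$ we put
\[
\Phi_A=[I_m\;\;A],\qquad P_A=\Phi_A^*(\Phi_A\Phi_A^*)^{-1}\Phi_A,\qquad \kappa(A)=\det(I_m+AA^*).
\]
The map $A\mapsto P_A$ is the standard chart of $\cG$ around $P_0=\mathrm{diag}(I_m,0)$. Its complement is $\mu_0$-null, and in this chart $\mu_0$ has the matrix Cauchy density $c\,\kappa(A)^{-n}$.

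\section{Minimum dimension of a universal compressor}

\subsection{A lower bound}

Since $l\ge p$, the second factor in \eqref{eq:beta} is at most one. Hermitian $p\times p$ matrices have real dimension $p^2$, so rescaling $W$ gives
\begin{equation}\label{eq:small}
\Pr\{\|W\|\le\delta^2\}\le C\delta^{2p(m-p)+2p^2}=C\delta^{2pm}.
\end{equation}
A universal compressor obeys this bound for all models, including those that it nearly annihilates.

\begin{lemma}\label{lem:small}
Let $\mu$ be $p$-universal.

(a) For all $Q\in\cG$ and $\eps>0$, we have $\mu\{P:\|P-Q\|\le\eps\}\le C\eps^{2pr}$.

(b) Let $Y\in\C^{l\times p}$ have orthonormal columns. The image of $\mu$, restricted to the chart, under $P_A\mapsto AY$ has a bounded density on $\C^{m\times p}$.
\end{lemma}

\begin{proof}
For (a), choose $H$ with $QH=0$. Then $\|W\|=\|(P-Q)H\|^2\le\|P-Q\|^2$, so \eqref{eq:small} gives the bound $C\eps^{2pm}$. The same argument for $I-P$ gives $C\eps^{2pl}$.

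For (b), fix $B\in\C^{m\times p}$ and take
\[
H=\begin{bmatrix}-B\\ Y\end{bmatrix}(I_p+B^*B)^{-1/2}.
\]
Since $\Phi_A\Phi_A^*\succeq I$, we have $\|H^*P_AH\|\le\|\Phi_AH\|^2\le\|AY-B\|^2$. By \eqref{eq:small}, the image measure gives mass at most $C\delta^{2pm}$ to every ball of radius $\delta$ in a space of real dimension $2pm$.
\end{proof}

Part (a) will show that the dimension is at least $2pr$. The rest of this section constructs a compressor that attains this value.

\subsection{From Fourier decay to the exact beta distribution}

For a positive definite $M\in\C^{n\times n}$, define a continuous function on $\cG$ by
\begin{equation}
F_M(P)=\left(\frac{\det(\Phi\Phi^*)}{\det(\Phi M\Phi^*)}\right)^{p},
\end{equation}
where $\Phi$ is any matrix with projection $P$. For finite signed measures on $\cG$, write $\alpha\equiv\beta$ if $\int F_M\,d\alpha=\int F_M\,d\beta$ for all such $M$. Since $F_M(UPU^*)=F_{U^*MU}(P)$, this relation is preserved by rotations.

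\begin{lemma}\label{lem:test}
A positive measure $\mu$ with $\mu\equiv\mu_0$ is a $p$-universal probability measure.
\end{lemma}

\begin{proof}
Taking $M=I$ shows that $\mu$ has mass one. Fix $H$, and take $M=I-HSH^*$ with $S$ Hermitian and $\|S\|<1$. Then $F_M(P)=\det(I_p-SW)^{-p}$. We use two standard facts about the irreducible polynomial representations $\rho$ of $GL_p(\C)$ \cite{GW}. Their matrix coefficients form a basis of the polynomials on $\C^{p\times p}$, and the Cauchy identity gives
\[
\det(I_p-SW)^{-p}=\sum_\rho\dim(\rho)\,\tr\big(\rho(S)\rho(W)\big).
\]
Take expectations under $\mu$ and $\mu_0$, and compare the terms of each degree in $S$. The resulting polynomial identities hold for Hermitian $S$, and hence for all complex $S$. By linear independence, $E[\rho(W)]$ is the same under both measures for every $\rho$. Thus all moments of the entries of $W$ agree. As $W$ is bounded and Hermitian, its two distributions agree.
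\end{proof}

Give $\C^{m\times l}$ the inner product $\langle\Xi,A\rangle=\mathrm{Re}\tr(\Xi^*A)$, and write $\hat\nu(\Xi)=\int e^{-2\pi i\langle\Xi,A\rangle}d\nu(A)$. Let $\cD$ be the cone of matrices of rank at most $p$. We call a compactly supported probability measure $\nu$ on $\C^{m\times l}$ a \emph{seed} if, for every $s>0$,
\begin{equation}\label{eq:seed}
\sup\big\{\|\Xi\|_F^s\,|\hat\nu(\Xi)|:\ \mathrm{dist}(\Xi,\cD)\le1\big\}<\infty,
\end{equation}
where the distance is in the Frobenius norm. No decay is required away from $\cD$.

\begin{lemma}\label{lem:mix}
Let $\nu$ be a seed. There are countably many weights $w_i\ge0$ with sum one, scales $t_i>0$, and unitary matrices $U_i$ for which the following compressor is $p$-universal. Draw $i$ with probability $w_i$, draw $A$ from the probability measure proportional to $\kappa(t_iA)^{-p}d\nu(A)$, and set
\begin{equation}\label{eq:comp}
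\Phi=[I_m\;\;t_iA]\,U_i^*.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a Schwartz function with the same Fourier transform on $\cD$.} Convolve the indicator of the $1/4$-neighborhood of $\cD$ with a smooth probability density supported in the ball of radius $1/4$. The result $\chi$ equals one on $\cD$, vanishes outside its $1/2$-neighborhood, and has bounded derivatives.

All derivatives of $\hat\nu$ are bounded, because $\nu$ has compact support. Apply the interpolation inequality $\|f\|_{C^j}\le C_j\|f\|_{C^0}^{1/2}\|f\|_{C^{2j}}^{1/2}$ to $\hat\nu$ on balls of radius $1/2$. By \eqref{eq:seed}, every derivative of $\hat\nu$ decays faster than every power on the support of $\chi$. Hence $\chi\hat\nu=\hat\psi$ for a Schwartz function $\psi$, and $\hat\psi=\hat\nu$ on $\cD$. Since $\cD=-\cD$, this equality survives when we replace $\psi$ by its real part.

For $\Gamma\in\C^{p\times m}$ and $Z\in\C^{p\times l}$, we have $\langle Z,\Gamma A\rangle=\langle\Gamma^*Z,A\rangle$ and $\Gamma^*Z\in\cD$. Therefore $\nu$ and $\psi\,dA$ have the same image under $A\mapsto\Gamma A$. The same holds for their images $\nu_t$ and $\psi_t\,dA$ under the dilation $A\mapsto tA$.

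\emph{Step 2: each dilate is equivalent to a continuous function.} The Gaussian integral
\[
\det(\Phi_AM\Phi_A^*)^{-p}=\pi^{-mp}\int_{\C^{p\times m}}\exp\big(-\tr([\Gamma\;\;\Gamma A]\,M\,[\Gamma\;\;\Gamma A]^*)\big)\,d\Gamma
\]
has an integrand that depends on $A$ only through $\Gamma A$. The integrand is at most $\exp(-\lambda_{\min}(M)\|\Gamma\|_F^2)$. Step 1 and Fubini's theorem give
\[
\int F_M(P_A)\kappa(A)^{-p}\,d\nu_t(A)=\int F_M(P_A)\kappa(A)^{-p}\psi_t(A)\,dA.
\]
Let $\tau_t$ be the image of $\kappa^{-p}\nu_t$ in $\cG$, normalized to have mass one. We have shown that
\begin{equation}\label{eq:cont}
\tau_t\equiv u_t\mu_0,\qquad u_t(P_A)=c_t\,\kappa(A)^{n-p}\psi_t(A).
\end{equation}
Since $\psi_t$ is Schwartz, $u_t$ extends by zero to a continuous real function on $\cG$. It need not be positive. The support of $\tau_t$ shrinks to $P_0$ as $t\to0$.

\emph{Step 3: removing a fixed fraction of a positive density.} Let $h$ be continuous and strictly positive on $\cG$. Write $U\tau$ and $Uu$ for the rotations of a measure and a function, and $dU$ for Haar probability measure on the unitary group.

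For $P,Q\in\cG$, let $h_Q(P)$ be the average of $h(UP_0U^*)$ over the coset $\{U:UQU^*=P\}$. This is continuous in $(P,Q)$. On the coset, $\|UP_0U^*-P\|=\|P_0-Q\|$. Hence the continuous function $h_t=\int h_Q\,d\tau_t(Q)$ tends uniformly to $h$ as $t\to0$. Fix $t$ with $\|h_t-h\|_\infty\le\frac14\min h$.

For Haar distributed $U$, the projection $UQU^*$ has law $\mu_0$, and given its value $U$ is uniform on the corresponding coset. Together with \eqref{eq:cont}, this gives
\[
h_t\mu_0=\int h(UP_0U^*)\,U\tau_t\,dU\equiv g\mu_0,\qquad g=\int h(UP_0U^*)\,Uu_t\,dU.
\]
Because $u_t$ is continuous, there is a finite Riemann sum $g'=\sum_ia_iU_iu_t$, with $a_i\ge0$, such that $\|g'-g\|_\infty\le\frac14\min h$. Put $h'=h-\frac12(h_t+g'-g)$. Then $h'$ is continuous, and
\begin{equation}\label{eq:step}
h\mu_0\equiv\frac12\sum_ia_iU_i\tau_t+h'\mu_0,\qquad \tfrac14h\le h'\le\tfrac34h.
\end{equation}

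\emph{Step 4: iteration.} Start from $h=1$ and apply \eqref{eq:step} repeatedly. After $j$ steps the remaining density is positive and at most $(3/4)^j$. Each $F_M$ is bounded, so the sum $\mu=\sum_iw_iU_i\tau_{t_i}$ of all the removed measures satisfies $\mu\equiv\mu_0$. By Lemma \ref{lem:test}, it is a $p$-universal probability measure. It is the law of the projection of \eqref{eq:comp}.
\end{proof}

\subsection{A seed of dimension $2pr$}

The Fourier transform of a smoothly weighted lattice is concentrated near the dual lattice. We therefore need a fine lattice whose nonzero points stay away from $\cD$ over a long range. The following known result supplies one.

\begin{lemma}[\cite{Elia}]\label{lem:nvd}
For every $r\ge1$ there is a lattice $L\subset\C^{r\times r}$, of full real rank $2r^2$, such that $|\det\Lambda|\ge1$ for every nonzero $\Lambda\in L$.
\end{lemma}

Here $L$ is an order in a central division algebra of degree $r$ over $\mathbb{Q}(i)$. The determinant of a nonzero element is its reduced norm, which is a nonzero Gaussian integer. We use $L$ at a sequence of scales. Using periodic structure at many scales to control a Fourier transform is a classical idea; see, for example, \cite{Kaufman}.

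\begin{lemma}\label{lem:cantor}
There is a seed on $\C^{m\times l}$ whose support has upper box dimension at most $2pr$.
\end{lemma}

\begin{proof}
It suffices to work in $\C^{r\times r}$. Passing to the upper left $m\times l$ block does not increase box dimension. It also preserves \eqref{eq:seed}, since padding a frequency matrix with zeros preserves its norm and does not increase its distance to the matrices of rank at most $p$.

Choose a smooth, compactly supported probability density $\varphi$ on $\C^{r\times r}$ such that $\hat\varphi\ge0$ everywhere and $\hat\varphi(\Xi)\le1/2$ for $\|\Xi\|_F\ge1$. A suitable dilate of the convolution square of an even bump function will do. For $j\ge1$, let $\varphi_j$ be the $j^3$-fold convolution power of $\varphi$. It is supported in a ball of radius $Cj^3$. Put
\[
L_j=3\cdot2^{jp/r}L,\qquad s_j=2^{-j(j-1)/2}.
\]
Let $A_1,A_2,\dots$ be independent, where $A_j$ takes each value $a$ in the dual lattice of $L_j$ with probability proportional to $\varphi_j(a)$. Let $\nu$ be the law of
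\begin{equation}\label{eq:series}
A=\sum_{j\ge1}s_jA_j.
\end{equation}
The series converges uniformly, so $\nu$ has compact support.

Let $\eta_j$ be the law of $A_j$. Poisson summation gives
\[
\hat\eta_j(Z)=\frac{\sum_{\Lambda\in L_j}\hat\varphi(Z-\Lambda)^{j^3}}{\sum_{\Lambda\in L_j}\hat\varphi(\Lambda)^{j^3}}.
\]
The denominator is at least one, which also shows that $\eta_j$ is well defined. Distinct points of $L_j$ are at distance at least $3$, so $\sum_{\Lambda\in L_j}\hat\varphi(Z-\Lambda)\le C$ uniformly in $j$ and $Z$. Consequently,
\begin{equation}\label{eq:digit}
|\hat\eta_j(Z)|\le C2^{-j^3}\qquad\text{whenever }\mathrm{dist}(Z,L_j)\ge1.
\end{equation}

Now let $\|\Xi\|_F\ge1$ and $\mathrm{dist}(\Xi,\cD)\le1$. Choose $j$ with $1/s_j\le\|\Xi\|_F<1/s_{j+1}$, and set $Z=s_j\Xi$. Then $1\le\|Z\|_F<2^j$ and $\mathrm{dist}(Z,\cD)\le1$. Suppose that $\|Z-\Lambda\|_F<1$ for some $\Lambda\in L_j$. Then $\Lambda\ne0$. Its $p$ largest singular values are at most $2^{j+1}$, and the others are at most $2$. Hence
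\[
3^r2^{jp}\le|\det\Lambda|\le2^{(j+1)p}\,2^{r-p}=2^r2^{jp},
\]
which is impossible. Thus \eqref{eq:digit} applies, and $|\hat\nu(\Xi)|\le|\hat\eta_j(Z)|\le C2^{-j^3}$. Since $\|\Xi\|_F<2^{j(j+1)/2}$, this proves \eqref{eq:seed}.

Finally, $A_j$ takes at most $(Cj^32^{jp/r})^{2r^2}$ values. The sum of the first $j$ terms of \eqref{eq:series} therefore takes at most $2^{prj^2+O(j\log j)}$ values. The remaining terms have total norm at most $2^{-j^2/2+O(j)}$. The logarithms of consecutive scales have ratio tending to one, so the upper box dimension of the support is at most $2pr$.
\end{proof}

Combining the lower bound with this construction gives the main result.

\begin{theorem}\label{thm:main}
Let $1\le p\le\min(m,n-m)$ and $r=\max(m,n-m)$.

(a) Every $p$-universal compressor satisfies $\Ent([P]_\eps)\ge2pr\log(1/\eps)-C$ for $0<\eps<1$, where $C$ depends only on $n,m,p$. Every Borel set that contains $P$ with positive probability has Hausdorff dimension at least $2pr$.

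(b) There is a $p$-universal compressor with $d(P)=2pr$. Its projection lies almost surely in a Borel set of Hausdorff dimension $2pr$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:small}(a), each value of $[P]_\eps$ has probability at most $C\eps^{2pr}$. This gives the entropy bound. The same lemma and the mass distribution principle give the bound on Hausdorff dimension.

For (b), apply Lemma \ref{lem:mix} to the seed of Lemma \ref{lem:cantor}. The resulting law $\mu$ is carried by countably many Lipschitz images of the support of the seed. Each has upper box dimension at most $2pr$, so their union has Hausdorff dimension at most $2pr$. Given $\delta>0$, let $K$ be a finite union of these images with $\mu(K)\ge1-\delta$. Conditioning on whether $P\in K$ gives
\[
\Ent([P]_\eps)\le\log2+\big(2pr+2ml\delta+o(1)\big)\log(1/\eps).
\]
Let $\eps\to0$ and then $\delta\to0$. Part (a) supplies the reverse inequalities.
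\end{proof}

\rem{2} For $p=\min(m,l)$, the minimum is the full dimension $2ml$, and in fact $\mu_0$ is the only universal law. To see this, assume $p=l$ and let $H$ span the kernel of $Q\in\cG$. Then $\|W\|=\|P-Q\|^2$, so $\mu$ and $\mu_0$ give the same mass to every ball. This forces $\mu=\mu_0$ \cite[Thm.~3.4]{Mattila}. For every smaller $p$, Theorem \ref{thm:main} gives a universal law that is singular with respect to $\mu_0$.

\section{Structured and smooth compressors}

Random Toeplitz, circulant, and sparse Gaussian matrices depend linearly on their random entries. We call a compressor \emph{linearly structured with $k$ parameters} if it is generated as follows. An index $i$ is drawn from a countable set, a vector $v\in\C^k$ is drawn with a continuous density $f_i$, and $\Phi=\Psi_i(v)$, where $\Psi_i:\C^k\to\C^{m\times n}$ is a complex affine map.

\begin{theorem}\label{thm:linear}
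Let $1\le p\le\min(m,n-m)$. The least $k$ for which there is a $p$-universal, linearly structured compressor with $k$ parameters is $p(n-p)$.
\end{theorem}

\begin{proof}
Suppose that such a compressor has $k<p(n-p)$. Fix an index $i$ of positive probability and a point $v_0$ at which $f_i>0$ and $\Psi_i$ has rank $m$. On a small ball around $v_0$ we have $f_i\ge c$ and $\Psi_i\Psi_i^*\succeq cI$. Let the columns of $N\in\C^{n\times l}$ be an orthonormal basis of the kernel of $\Psi_i(v_0)$. The map $v\mapsto\Psi_i(v_0+v)N$ is linear. Let $\cT\subset\C^{m\times l}$ be its image.

The algebraic cone $\cD$ has complex dimension $p(m+l-p)=p(n-p)$, and $\cT^\perp$ has codimension at most $k$. By the projective dimension theorem, $\cT^\perp$ contains a nonzero element of $\cD$. Write it as $ZY^*$, where $Y\in\C^{l\times p}$ has orthonormal columns, and put $H=NY$.

The image of $v\mapsto\Psi_i(v_0+v)H$ is orthogonal to $Z$, so this linear map has complex rank at most $pm-1$. For small $\delta$, the part of the ball on which $\|\Psi_iH\|\le\delta$ therefore has volume at least $c\delta^{2pm-2}$. It follows that
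\[
\Pr\{\|W\|\le C\delta^2\}\ge c\delta^{2pm-2},
\]
with constants that may depend on the compressor. This contradicts \eqref{eq:small} as $\delta\to0$.

For the converse we use the diagonal construction of Roth \cite{Roth}. Let $\cT_p\subset\C^{m\times l}$ consist of the matrices whose entries along each diagonal are the values of a polynomial of degree less than $p$ in the row index. The polynomial may differ from one diagonal to another. There are $n-1$ diagonals, and one of length $a$ contributes $\min(a,p)$ dimensions. Hence
\[
\dim_\C\cT_p=p(n-1)-p(p-1)=p(n-p).
\]
Any $p$ entries of a diagonal can be interpolated. Thus each nonzero diagonal of a matrix in $\cT_p^\perp$ has at least $p+1$ nonzero entries. The outermost nonzero diagonal then yields an invertible triangular submatrix of order $p+1$. This proves that $\cT_p^\perp\cap\cD=\{0\}$.

By compactness, the orthogonal projection of $\Xi\in\cD$ onto $\cT_p$ has norm at least $c\|\Xi\|_F$. Let $\nu$ have a smooth, compactly supported density on $\cT_p$. Then $\hat\nu$ is a Schwartz function of that projection, so $\nu$ is a seed. The compressor \eqref{eq:comp} is $p$-universal and linearly structured with $p(n-p)$ parameters.
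\end{proof}

\rem{3} For $p=1$, the space $\cT_p$ consists of the Toeplitz matrices. The answer $p(n-p)$ does not depend on $m$. In real dimensions, it exceeds the minimum of Theorem \ref{thm:main} by $2p(\min(m,l)-p)$.

We next ask whether a curved family can attain the minimum. The obstruction is topological, and is of the kind familiar from fibrations by great spheres and by skew affine subspaces \cite{OT}.

\begin{theorem}\label{thm:smooth}
Let $1\le p<\min(m,n-m)$. There is a $p$-universal law that gives positive mass to a $C^1$ submanifold of $\cG$ of real dimension $2p\max(m,n-m)$ if and only if $p=1$, $\min(m,n-m)=2$, and $n$ is even.
\end{theorem}

\begin{proof}
Passing to $I-P$ if necessary, assume $m\ge l$. Let $\mu$ be $p$-universal, and let $\cM$ be a $C^1$ submanifold of dimension $2pm$ with $\mu(\cM)>0$.

Take a point of $\cM$ and rotate it to $P_0$. Let $\cT\subset\C^{m\times l}$ be the real tangent space of $\cM$ there. Suppose that, for some $Y\in\C^{l\times p}$ with orthonormal columns, the map $A\mapsto AY$ from $\cT$ to $\C^{m\times p}$ is not onto. The points $P_A\in\cM$ within distance $\eps$ of $P_0$ have $\|A\|=O(\eps)$ and $\mathrm{dist}(A,\cT)=o(\eps)$. Their images $AY$ lie in a set of volume $o(\eps^{2pm})$. By Lemma \ref{lem:small}(b), these points have total mass $o(\eps^{2pm})$.

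If this happened at every point of $\cM$, the restriction of $\mu$ to $\cM$ would have zero upper $2pm$-dimensional density on $\cM$. Since $\cM$ has $\sigma$-finite $2pm$-dimensional Hausdorff measure, we would get $\mu(\cM)=0$ \cite[Thm.~6.9]{Mattila}. So at some point all the maps $A\mapsto AY$ are onto. They are then bijections, because $\dim_{\mathbb R}\cT=2pm$.

Let $\mathcal S$ be the tautological bundle over the Grassmannian of $p$-planes in $\C^l$. We have shown that restricting $A\in\cT$ to each $p$-plane trivializes $\mathrm{Hom}(\mathcal S,\C^m)$ as a real bundle. This real bundle is the sum of $m$ copies of $\mathcal S$. We compute its characteristic classes \cite{MS} on a projective subspace, whose hyperplane class we denote by $x$.
\begin{itemize}
\item If $l\ge p+2$, consider the $p$-planes lying between fixed subspaces of dimensions $p-1$ and $p+2$. They form a $\C\mathbb P^2$, on which $\mathcal S$ is the sum of $\mathcal O(-1)$ and a trivial bundle. The first Pontryagin class of $m$ copies is $mx^2\ne0$.
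\item If $p\ge2$, consider the $p$-planes lying between fixed subspaces of dimensions $p-2$ and $p+1$. They form a $\C\mathbb P^2$, on which $\mathcal S\oplus\mathcal O(1)$ is trivial. The first Pontryagin class of $m$ copies of $\mathcal S$ is $-mx^2\ne0$.
\item The remaining case is $p=1$ and $l=2$. The base is $\C\mathbb P^1$, and the second Stiefel-Whitney class is $mx\bmod2$.
\end{itemize}
Triviality therefore forces $p=1$, $l=2$, and $m$ even, so $n$ is even.

Conversely, let $n\ge4$ be even and identify $\C^n$ with the quaternionic space $\mathbb H^{n/2}$. The quaternionic lines are complex planes, and they form a submanifold of real dimension $2(n-2)$. Their uniform law is invariant under the compact symplectic group, which is transitive on unit vectors. By Remark 1, this law is $1$-universal for $m=2$. Taking complements covers $m=n-2$.
\end{proof}

\section{Numerical example}

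The direction of arrival example in \cite{PPSCH} has $n=128$ sensors and $p=2$ unknown angles. Table \ref{tab} evaluates our formulas for these values. The three compressors in each row have identical distributions of Fisher information and CRB, for every two-parameter model. At $m=64$, the dimension can be reduced by a factor of exactly $32$. By Theorem \ref{thm:smooth}, no entry in the last column is attained by a smooth family.

\begin{table}[ht]
\centering
\caption{Real dimension of $2$-universal compressors for $n=128$.}\label{tab}
\begin{tabular}{c|c|c|c|c}
$m$ & Mean CRB ratio & Invariant & Best linearly structured & Best possible\\ \hline
64 & 2.03 & 8192 & 504 & 256\\
32 & 4.20 & 6144 & 504 & 384\\
16 & 9.00 & 3584 & 504 & 448\\
8 & 21.00 & 1920 & 504 & 480
\end{tabular}
\end{table}

\section{Conclusion}

We have found how far the invariance assumption of \cite{PPSCH} can be relaxed, in terms of dimension, without changing the distribution of the Fisher information. For $p\le\min(m,n-m)$, the least information dimension is $2p\max(m,n-m)$, and the least number of complex parameters in a linearly structured compressor is $p(n-p)$.

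The upper bound in Theorem \ref{thm:main} concerns the limit of fine precision at fixed $n,m,p$, and we give no rate for it. Both constructions mix infinitely many bases, so we do not bound the dimension of the closed support or the cost of sampling. For laws carried by countably many $C^1$ submanifolds, with $p<\min(m,n-m)$ and outside the quaternionic case, our results place the least dimension of the submanifolds between $2p\max(m,n-m)+1$ and $2p(n-p)$. We have not determined its exact value.

\end{document}
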